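# Many Classes Can Help: Full Calibration for Exchangeable Classes and Its Price in Log-Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier is fully calibrated if, given its whole prediction vector, the label is distributed as that vector. The guarantee for the kernel method KCal needs smooth densities and a number of examples per class that is exponential in the embedding dimension. We remove both requirements when the $K$ classes are drawn independently from a population and are equally likely, with the calibration probability taken over this draw as well.

Given one extra example per class, any kernel classifier can then be post-processed to have full calibration error $O(K^{-1/3})$. Its ranking of the classes is preserved, and its log-loss $L$ becomes at most $(1+O(1/\log K))L+O(K^{-1/3})$. Two examples per class thus suffice in every dimension.

We also determine the price of full calibration for exchangeable classes. With $n$ calibration examples and base log-loss at most $L_0\in[n^{-1/4},n^{1/4}]$, the optimal worst-case increase in log-loss, over all numbers of classes, is $\Theta(\log(1+L_0/\log n))$. The lower bound applies to every method whose calibration error is below a small multiple of $\min\{1,L_0/\log n\}$. For fixed classes, the same algorithm calibrates the sorted prediction vector, and the corresponding full calibration guarantee is false.

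## 1 Introduction

Probabilities reported by deep classifiers often disagree with observed frequencies (Guo et al., 2017). A user who weighs several candidate labels needs the whole vector to be reliable. Let $Y\in[K]$ be the label, $e_Y$ its one-hot encoding, and $q\in\Delta^{K-1}$ the prediction.

**Definition 1 (Full Calibration Error).**
$$\mathrm{CE}(q)=\mathbb E\,\big\|\mathbb E[e_Y\mid q]-q\big\|_1 .$$

Predicting the class frequencies gives zero error, so a useful method must also keep the accuracy and the log-loss of the original model.

Lin, Trivedi and Sun (2023) pursue this goal with KCal, a kernel density classifier on a learned $d$-dimensional embedding. For $\alpha$-Hölder densities bounded below, they bound its calibration error by $O(K(\log m/m)^{\alpha/(d+2\alpha)})$, where $m$ is the size of the rarest class. Their ImageNet experiment has $K=1000$, $d=128$ and about 25 examples per class, far from where this bound is informative. Can a kernel classifier be fully calibrated with many classes and few examples of each?

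A kernel classifier has no class-specific parameters, because a class enters only through its examples. If the classes are themselves random, as in the usual models of few-shot learning and retrieval, their names carry no information. This suggests the following notion.

**Definition 2 (Sorted Calibration Error).** Let $\sigma$ be an independent, uniformly random renaming of the classes. Then $\mathrm{SCE}(q)$ is the full calibration error of $\sigma q$ as a prediction of $\sigma Y$. The pair $(q,Y)$ is *exchangeable* if every fixed renaming preserves its law. In that case $\mathrm{CE}(q)=\mathrm{SCE}(q)$.

Sorted calibration conditions on the entire sorted prediction vector. It controls every calibration test that treats the classes symmetrically, including the tests behind confidence calibration.

The sorted vector still has $K-1$ degrees of freedom, and the relation between it and the label is arbitrary. The main task is to find how much of it must be retained to preserve the log-loss.

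**Summary of Contributions:**

- We give an order-preserving method, SortCal. For any classifier with log-loss $L$ and any distribution, $n$ examples give expected sorted calibration error $O((1+L/\log n)n^{-1/3})$. The log-loss grows by $O(\log(1+L/\log n))$, plus a remainder of the same order as that error bound (Theorem 3.3).
- For independent, equally likely random classes, one extra example per class gives full calibration error $O(K^{-1/3})$, with the probability including the draw of the classes (Theorem 3.4).
- We prove a matching worst-case lower bound on the log-loss of every sufficiently calibrated method. It holds already for independent classes and the RBF kernel, when supports and queries may have different distributions (Theorem 3.5).
- We show that the symmetry is needed. With fixed classes and $K$ examples, full calibration can raise the log-loss from a constant to $\Omega(\log K)$ (Proposition 3.7).

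## 2 Related Work

**Scaling:** Temperature scaling (Guo et al., 2017) and the order-invariant maps of Rahimi et al. (2020) treat classes symmetrically and preserve their ranking. They come with no distribution-free calibration guarantee.

**Binning:** Histogram binning and isotonic regression (Zadrozny and Elkan, 2001, 2002) are the basic nonparametric methods, and binning has distribution-free guarantees (Gupta et al., 2020). Patel et al. (2021) share bins across classes. Vaicenavicius et al. (2019) and Gupta and Ramdas (2022) study calibration of summaries such as the few largest probabilities.

**Many Classes:** Gopalan et al. (2024) show that testing full calibration needs exponentially many samples in $K$, and they achieve a weaker, projected notion efficiently. Bairaktari and Nguyen (2025) obtain polynomial sample complexity for a family of weaker errors that excludes the $\ell_1$ error used here. We keep the $\ell_1$ error and assume symmetry of the problem. Our lower bounds use a device that appears in Gopalan et al. (2024): freezing a random outcome at each of many inputs.

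**Use of Kernels:** Similarity classifiers over randomly drawn classes underlie matching networks (Vinyals et al., 2016) and contrastive learning (van den Oord et al., 2018). Zheng et al. (2018) use the same random-class model to extrapolate accuracy in $K$.

**Monotone Distributions:** We use Khintchine's representation of a decreasing distribution as a mixture of uniform ones, geometric bins (Birgé, 1987), and the estimator of Grenander (1956). Coding a label by its rank alone (Elias, 1975) costs $O(\log(2+L))$ extra nats, a bound that does not vanish with $n$. Randomized rounding that loses only to second order is used in online calibration by Fishelson et al. (2025) and Luo et al. (2025).

## 3 SortCal: Calibration from Sorted Predictions

Section 3.1 describes the model and Section 3.2 the method. Section 3.3 states the guarantees, and Section 3.4 compares them with earlier ones. Logarithms are natural, and $C,c>0$ denote absolute constants.

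### 3.1 Kernel Classification with Random Classes

A *class* is a pair $(\mathcal S,P)$, consisting of a finite support set and a distribution of queries. In a *random-class problem*, the classes $(\mathcal S_k,P_k)_{k\le K}$ are i.i.d. from an arbitrary population, $Y$ is uniform on $[K]$, and $X\sim P_Y$. The support may consist of $m\ge1$ draws from $P_k$, or it may be of another kind, such as a text description. For a fixed positive kernel $\phi$, KCal predicts
$$p_k(X)=\frac{\sum_{x\in\mathcal S_k}\phi(x,X)}{\sum_{k'}\sum_{x\in\mathcal S_{k'}}\phi(x,X)} .$$

We consider two kinds of calibration data.

- **Episodes:** $n$ independent labelled copies of the whole experiment.
- **Probes:** one further example from each $P_k$ of the problem at hand, so that $n=K$.

The method itself applies to any base classifier $p$. It needs only $n\ge2$ independent calibration examples whose laws average to the law of the test pair. Episodes satisfy this condition, with the support sets regarded as part of the input. Probes satisfy it conditionally on the classes.

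### 3.2 Training

Order the classes by decreasing $p_k(X)$, breaking ties uniformly at random, and let $R$ be the rank of the true label. SortCal first rounds the sorted vector to a member of a small codebook.

**Lemma 3.1.** Let $n\ge2$ and $K\ge2$. There are a partition of the ranks $[K]$ into consecutive bins $B_1,B_2,\dots$, a codebook $\mathcal F$, and a rounding rule with the following properties.

1. The codebook has at most $Cn^{1/4}\log n$ members. Each is a positive nonincreasing vector that is constant on every bin.
2. The index $i(r)$ of the bin containing rank $r$ satisfies $i(r)\le1+C\log n\log r$.
3. The rule maps a sorted probability vector $p$ and a uniform $U\in[0,1]$ to some $F\in\mathcal F$. It satisfies $\mathbb E_U\sum_rF_r\le1$ and, whenever $p_r>0$,
$$\mathbb E_U\log\frac{p_r}{F_r}\le C\log\Big(1+\frac{\log(1/p_r)}{\log n}\Big)+n^{-1/3}. \tag{1}$$

The bound on the size of the codebook does not depend on $K$. Inequality (1) holds at every rank, so it can be used however badly $p$ is calibrated.

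**Algorithm 1: Overview of SortCal**

*Training:*

1. Draw one $U$ and keep it fixed. Round the sorted prediction of each calibration example to a codeword.
2. Let $N_{Fi}$ count the examples with codeword $F$ and $R\in B_i$. Set $\hat\pi(i\mid F)\propto N_{Fi}+\frac1{i(i+1)}$.
3. Define a distribution on ranks by $h^F_r=\hat\pi(i\mid F)/|B_i|$ for $r\in B_i$.
4. Let $q^F$ be the sequence of slopes of the least concave majorant of $r\mapsto h_1^F+\dots+h_r^F$, for $0\le r\le K$.

*Inference:* Round the sorted prediction to its codeword $F$, and give probability $q^F_r$ to the class of rank $r$.

The output is a probability vector that is nonincreasing in the original rank. If ties are resolved by the original ranking, top-$k$ accuracy is unchanged for every $k$.

### 3.3 Theoretical Analysis: What Calibration Costs

We state the results here and prove them in the Appendix. Given $U$, let $\pi$ be the joint law of the codeword and the bin of a test example.

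**Lemma 3.2.** Put $\varepsilon^2=|\mathcal F|\,\mathbb E[i(R)]\,(1+\log n)/n$. For every value of $U$,
$$\mathbb E\sum_F\pi(F)\,\|\pi(\cdot\mid F)-\hat\pi(\cdot\mid F)\|_1\le8\varepsilon,$$
$$\mathbb E\sum_F\pi(F)\,\mathrm{KL}\big(\pi(\cdot\mid F)\,\|\,\hat\pi(\cdot\mid F)\big)\le C(\varepsilon+\varepsilon^2)\log n .$$

The first theorem needs no symmetry.

**Theorem 3.3.** Let $p$ be any classifier, with log-loss $L=\mathbb E\log(1/p_Y)$. Suppose that the $n\ge 2$ calibration examples are independent and that their laws average to the test law. Put $\lambda=1+\min\{L,\log K\}/\log n$. The output $q$ of SortCal satisfies
$$\mathbb E\,\mathrm{SCE}(q)\le C\lambda n^{-1/3},$$
$$\mathbb E\log\frac1{q_Y}\le L+C\log\Big(1+\frac L{\log n}\Big)+C\lambda n^{-1/3}.$$
Here SCE is computed conditionally on the calibration set and $U$.

**Theorem 3.4 (Full calibration).**

(a) If $(p(X),Y)$ is exchangeable, Theorem 3.3 holds with CE in place of SCE. This covers KCal on any random-class problem, calibrated with episodes.

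(b) Consider KCal with any kernel on any random-class problem, and let $L$ be its log-loss. With one probe per class, SortCal satisfies
$$\mathrm{CE}(q)\le CK^{-1/3},\qquad \mathbb E\log\frac1{q_Y}\le\Big(1+\frac C{\log K}\Big)L+CK^{-1/3}.$$
The probability in (b) is over the classes, the probes, the method's randomness and the test pair.

The logarithmic cost is not an artifact of binning.

**Theorem 3.5 (Lower bound).** Let $n$ be sufficiently large, $0<L_0\le\sqrt n$, and $K=\max\{n,\lceil e^{L_0}\rceil\}$. Consider any randomized method that sees the kernel, the supports, the test query, and either $n$ episodes or, when $K=n$, one probe per class.

There is a random-class problem, with one support example per class and the RBF kernel on a finite-dimensional embedding, on which KCal has log-loss $L\le L_0$ and the method's output satisfies
$$\mathrm{CE}(q)\ge c\min\Big\{1,\frac{L_0}{\log n}\Big\}\qquad\text{or}\qquad\mathbb E\log\frac1{q_Y}\ge L+c\log\Big(1+\frac{L_0}{\log n}\Big).$$

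In this theorem CE is computed without conditioning on the calibration data. By Jensen's inequality, the bound also applies to the expected conditional error.

**Corollary 3.6.** Let $n$ be sufficiently large and $n^{-1/4}\le L_0\le n^{1/4}$. Consider all exchangeable problems with base log-loss at most $L_0$, any number of classes, and $n$ i.i.d. calibration examples. Among methods whose expected full calibration error is below $c\min\{1,L_0/\log n\}$ on all these problems, the least worst-case increase in log-loss is
$$\Theta\big(\log(1+L_0/\log n)\big).$$

For example, take $L_0=1$ and a small $\gamma>0$. Making both the calibration error and the added log-loss at most $\gamma$, for all $K$, takes $\exp(\Theta(1/\gamma))$ examples.

Finally, full calibration at this price is impossible for fixed, named classes.

**Proposition 3.7.** Let $K$ be sufficiently large. For every method that uses $K$ i.i.d. examples, there are a distribution with $K$ fixed classes and a base classifier of log-loss $\log128$ on which the method has $\mathrm{CE}(q)\ge1/10$ or log-loss at least $(\log K)/8$.

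### 3.4 Comparisons with Existing Calibration Guarantees

The guarantee of Lin et al. (2023) concerns fixed classes and is uniform over predictions. It requires density assumptions and $m\to\infty$, and it weakens as $K$ or $d$ grows. Theorem 3.4(b) bounds an average error and includes the draw of the classes in the probability. It holds for $m=1$ and arbitrary distributions, does not involve $d$, and strengthens as $K$ grows. Neither statement implies the other.

Conditionally on the classes, SortCal retains the sorted calibration of Theorem 3.3. It makes no promise about one particular named class.

## 4 Conclusion

When classes are exchangeable, every class supplies calibration data for all the others. Full calibration is then possible without changing the ranking of the classes. In the range of Corollary 3.6, its worst-case price in log-loss is of order $\log(1+L_0/\log n)$.

The constants in our construction are large, and we make no empirical claim. The lower bound uses supports that are not draws from the query distribution. It leaves open whether the price is smaller when they are.

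## References

- K. Bairaktari and H. L. Nguyen. Sample-efficient multiclass calibration under $\ell_p$ error. arXiv:2509.23000, 2025.
- L. Birgé. On the risk of histograms for estimating decreasing densities. *Annals of Statistics*, 1987.
- P. Elias. Universal codeword sets and representations of the integers. *IEEE Transactions on Information Theory*, 1975.
- M. Fishelson et al. Full swap regret and discretized calibration. *ALT*, 2025.
- P. Gopalan, L. Hu and G. N. Rothblum. On computationally efficient multi-class calibration. arXiv:2402.07821, 2024.
- U. Grenander. On the theory of mortality measurement, II. *Skandinavisk Aktuarietidskrift*, 1956.
- C. Guo, G. Pleiss, Y. Sun and K. Q. Weinberger. On calibration of modern neural networks. *ICML*, 2017.
- C. Gupta, A. Podkopaev and A. Ramdas. Distribution-free binary classification: prediction sets, confidence intervals and calibration. *NeurIPS*, 2020.
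- C. Gupta and A. Ramdas. Top-label calibration and multiclass-to-binary reductions. *ICLR*, 2022.
- Z. Lin, S. Trivedi and J. Sun. Taking a step back with KCal: multi-class kernel-based calibration for deep neural networks. *ICLR*, 2023.
- H. Luo, S. Senapati and V. Sharan. Simultaneous swap regret minimization via KL-calibration. arXiv preprint, 2025.
- K. Patel et al. Multi-class uncertainty calibration via mutual information maximization-based binning. *ICLR*, 2021.
- A. Rahimi et al. Intra order-preserving functions for calibration of multi-class neural networks. *NeurIPS*, 2020.
- J. Vaicenavicius et al. Evaluating model calibration in classification. *AISTATS*, 2019.
- A. van den Oord, Y. Li and O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.
- O. Vinyals et al. Matching networks for one shot learning. *NeurIPS*, 2016.
- B. Zadrozny and C. Elkan. Obtaining calibrated probability estimates from decision trees and naive Bayesian classifiers. *ICML*, 2001.
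- B. Zadrozny and C. Elkan. Transforming classifier scores into accurate multiclass probability estimates. *KDD*, 2002.
- C. Zheng, R. Achanta and Y. Benjamini. Extrapolating expected accuracies for large multi-class problems. *JMLR*, 2018.

# Appendix

**Overview of the Appendix:** Sections A.1–A.4 prove the upper bounds. Sections A.5–A.7 prove the lower bounds and Corollary 3.6.

## A Detailed Proofs

### A.1 Proof of Lemma 3.1

Let $b\le n$ be a positive integer, to be chosen of order $\log n$, and put $\kappa=1/32$. We split $p$ into scales, round each scale, and pay for the rounding by slightly shrinking the scales.

**Decomposition.** With $p_{K+1}=0$, let $\nu_r=r(p_r-p_{r+1})$. These weights are nonnegative and sum to one, and $p_k=\sum_{r\ge k}\nu_r/r$. Put $j(r)=\lceil\log_2r\rceil$, so that $j(r)\le3\log r$, and define
$$f_j(k)=\sum_{r\ge k,\ j(r)=j}\frac{\nu_r}r,\qquad V_j=\sum_kf_j(k).$$
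Then $p=\sum_jf_j$ and $\sum_jV_j=1$. Each $f_j$ is nonincreasing, is supported on $[2^j]$, and is at most $2^{1-j}V_j$. We use only the scales $0\le j\le\lceil\log_2K\rceil$.

**Budgets.** Let $a_0=n^{-1/3}$ and $a_j=\min\{1,j/b\}$ for $j\ge1$. Put $W=\sum_ja_jV_j\in[1/n,1]$, and let $\widetilde W$ be the least power of two with $\widetilde W\ge W$.

Form $G=2b+1$ groups of scales, some possibly empty. Each $j\le b$ is its own group, and the scales $j>b$ are grouped by the value of $\lfloor b^2/j\rfloor$. For each group, round its total $\sum a_jV_j$ up to a positive multiple of $\widetilde W/G$, and call the result its budget. Write $w_j$ for the budget of the group containing $j$.

Then $w_j\ge a_jV_j$, and the budgets of the $G$ groups sum to at most $W+\widetilde W\le3W$. The integer multipliers sum to at most $2G$. Hence there are at most $(1+\log_2n)4^G$ possible lists of budgets.

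**Scales $j>b$.** Define
$$F^{(j)}(k)=\kappa w_j(b/j)^2\,2^{-j}\,\mathbf 1\{k\le2^j\}.$$
Then $F^{(j)}\ge\rho_jf_j$, where $\rho_j=(b/(8j))^2$.

Within one group, $\sum_j(b/j)^2\le2$. Indeed, the first term is at most one. Each later term is at most $b^2/(j-1)-b^2/j$, and these differences sum to at most one. The functions of a group therefore have total mass at most $2\kappa$ times its budget.

**Scales $j\le b$.** Define a rounding to perfect squares. Set $\mathrm{rd}_U(x)=1$ for $0\le x\le1$. For $l^2<x\le(l+1)^2$ with $l\ge1$, let $\mathrm{rd}_U(x)=(l+1)^2$ if
$$U\le\frac{\log(x/l^2)}{\log((l+1)^2/l^2)},$$
and let $\mathrm{rd}_U(x)=l^2$ otherwise. This map is nondecreasing in $x$, and
$$\mathbb E\log\mathrm{rd}_U(x)\ge\log x,\qquad\mathbb E\,\mathrm{rd}_U(x)\le x+2. \tag{2}$$
The first inequality is immediate. For the second, the error of linear interpolation of the exponential on $[2\log l,2\log(l+1)]$ is at most $(l+1)^2(2/l)^2/8\le2$.

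Let $\ell_j$ be the largest power of two not exceeding $\max\{1,\kappa a_j2^j\}$. Cut $[2^j]$ into consecutive intervals of length $\ell_j$. There are at most $64/a_j$ of them. Let $f_j^+$ equal the maximum of $f_j$ on each interval. By monotonicity and telescoping,
$$\sum_kf_j^+(k)\le V_j+(\ell_j-1)f_j(1)\le V_j+2\kappa w_j .$$
Put $u_j=\kappa w_j2^{-j}$ and $\rho_j=1-a_j/2$, and define
$$F^{(j)}(k)=\rho_j\,u_j\,\mathrm{rd}_U\big(f_j^+(k)/u_j\big)\,\mathbf 1\{k\le2^j\}.$$
By (2), the expected mass of $F^{(j)}$ is at most $(1-a_j/2)V_j+4\kappa w_j$, and $\mathbb E\log F^{(j)}(k)\ge\log(\rho_jf_j(k))$.

**Total mass.** Let $F$ be the restriction of $\sum_jF^{(j)}$ to $[K]$. It is positive and nonincreasing, and
$$\mathbb E\sum_kF_k\le\sum_j(1-a_j/2)V_j+12\kappa W=1-W/8\le1 .$$

**Loss at each rank.** Fix $k$ with $p_k>0$, and let $\beta_j=f_j(k)/p_k$. These weights sum to one. Concavity of the logarithm gives
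$$\mathbb E\log F_k\ge\sum_{j:\beta_j>0}\beta_j\,\mathbb E\log\frac{F^{(j)}(k)}{\beta_j}\ge\log p_k+\sum_j\beta_j\log\rho_j .$$
We have $(1-x/2)(1+x)\ge1$ for $0\le x\le1$, and $64x^2\le(1+x)^6$ for $x\ge1$. Thus $\log(1/\rho_j)\le6\log(1+j/b)+a_0$ for every $j$. By Jensen's inequality,
$$\sum_j\beta_j\,j\le3\sum_{r\ge k}\frac{\nu_r}{rp_k}\log r\le3\log\sum_{r\ge k}\frac{\nu_r}{p_k}\le3\log\frac1{p_k}.$$
One more use of concavity yields
$$\mathbb E\log\frac{p_k}{F_k}\le6\log\Big(1+\frac{3\log(1/p_k)}b\Big)+n^{-1/3}. \tag{3}$$

**Counting.** Fix the budgets. They determine $F^{(j)}$ for $j>b$. For $j\le b$ we have $f_j^+/u_j\le64/a_j$, so at most $9/\sqrt{a_j}$ rounded values are possible. Thus $F^{(0)}$ has at most $9n^{1/6}$ possibilities.

A nonincreasing sequence is determined by how often it takes each value. The logarithm of the number of possibilities for $F^{(1)},\dots,F^{(b)}$ is therefore at most
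$$\sum_{j=1}^b9\sqrt{b/j}\,\log(65b/j)\le9b\int_0^1x^{-1/2}\log(65/x)\,dx=O(b).$$
So $|\mathcal F|\le Cn^{1/6}e^{C_0b}\log n$ for an absolute constant $C_0\ge1$. Taking $b=\lceil\log n/(12C_0)\rceil$ gives the stated size and turns (3) into (1).

**Bins.** For $j\le b$, cut the block $\{r:j(r)=j\}$ into intervals of length $\ell_j$. Leave the blocks with $j>b$ uncut, and intersect everything with $[K]$. The $\ell_j$ are nondecreasing powers of two, so every codeword is constant on every bin. Each block contains at most $32b$ bins, which gives $i(r)\le1+96b\log r$. ∎

### A.2 Proof of Lemma 3.2

Write $\pi_{Fi}$ for the joint probabilities, $M=|\mathcal F|$, $\bar I=\mathbb E\,i(R)$ and $\alpha_i=1/(i(i+1))$. Each $N_{Fi}$ is a sum of independent Bernoulli variables, with mean $n\pi_{Fi}$. The Cauchy–Schwarz and Markov inequalities give
$$\sum_{F,\,i\le n}\sqrt{\frac{\pi_{Fi}}n}\le\Big(\frac{\bar I}n\sum_{F,\,i\le n}\frac1i\Big)^{1/2}\le\varepsilon,\qquad\sum_{F,\,i>n}\pi_{Fi}\le\frac{\bar I}n. \tag{4}$$

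Nonzero nonnegative vectors $u,v$ satisfy
$$\|u\|_1\,\Big\|\frac u{\|u\|_1}-\frac v{\|v\|_1}\Big\|_1\le2\|u-v\|_1 .$$
Apply this with $u_i=\pi_{Fi}$ and $v_i=(N_{Fi}+\alpha_i)/n$. Since $\mathbb E|N_{Fi}/n-\pi_{Fi}|\le\min\{\sqrt{\pi_{Fi}/n},\,2\pi_{Fi}\}$, the first quantity in the lemma is at most
$$2\varepsilon+4\bar I/n+2M/n\le2\varepsilon+6\varepsilon^2 .$$
It is also at most 2, so it is at most $8\varepsilon$.

For the second quantity, let $N_F=\sum_iN_{Fi}$. Since $\sum_i\alpha_i\le1$,
$$\log\frac{\pi(i\mid F)}{\hat\pi(i\mid F)}\le\log\frac{N_F+1}{n\pi(F)}+\log\frac{n\pi_{Fi}}{N_{Fi}+1}+\log\frac{N_{Fi}+1}{N_{Fi}+\alpha_i}.$$
The first term has expectation at most $1/(n\pi(F))$. Next,
$$\mathbb E\frac1{N_{Fi}+1}=\int_0^1\mathbb E\,x^{N_{Fi}}\,dx\le\int_0^1e^{-n\pi_{Fi}(1-x)}dx\le\min\Big\{1,\frac1{n\pi_{Fi}}\Big\}.$$
By Jensen's inequality, the second term has nonpositive expectation. The third term is at most $(2+2\log(i+1))/(N_{Fi}+1)$. After weighting by $\pi_{Fi}$, the total is at most
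$$\frac Mn+\sum_{F,i}\min\{\pi_{Fi},1/n\}\,\big(2+2\log(i+1)\big).$$
By (4), the terms with $i\le n$ contribute at most $C\varepsilon\log n$. For $i>n$ we have $2+2\log(i+1)\le Ci(\log n)/n$, so these terms contribute at most $C\bar I(\log n)/n$. Both $M/n$ and $\bar I/n$ are at most $\varepsilon^2$. ∎

### A.3 Proof of Theorem 3.3

The class of rank $r$ has base probability at most $1/r$. Hence $\mathbb E\log R\le\min\{L,\log K\}$, and Lemma 3.1 gives $\varepsilon^2\le C\lambda n^{-3/4}\log^4n$. Both bounds of Lemma 3.2 are therefore at most $C\lambda n^{-1/3}$.

Fix $U$ and the calibration set. Call a maximal interval of ranks on which $q^F$ is constant a *plateau*. The least concave majorant has three standard properties:

- Each plateau is a union of bins.
- On each plateau, $q^F$ and $h^F$ have the same total mass.
- On each initial segment of a plateau, $q^F$ has at least the mass of $h^F$.

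**Calibration.** Let $\psi$ send each rank to the name, after the random renaming $\sigma$, of the class with that rank. Then $\psi$ is a uniform bijection independent of $(F,R)$, and $\sigma Y=\psi(R)$.

Condition on $F$ and on the image $\psi(I)$ of every plateau $I$. This information determines $\sigma q$. For $k\in\psi(I)$, the conditional probability that $\sigma Y=k$ is $\mathbb P(R\in I\mid F)/|I|$, while the predicted probability is $h^F(I)/|I|$. Since plateaus are unions of bins, Jensen's inequality gives
$$\mathrm{SCE}(q)\le\sum_F\pi(F)\sum_I\big|\mathbb P(R\in I\mid F)-h^F(I)\big|\le\sum_F\pi(F)\,\|\pi(\cdot\mid F)-\hat\pi(\cdot\mid F)\|_1 .$$
Lemma 3.2 now gives the first claim.

**Log-loss.** Because $F$ is nonincreasing, summation by parts gives $\sum_{r\in I}h_r^FF_r\le\sum_{r\in I}q_r^FF_r$ on each plateau. Dividing by the constant value of $q^F$ on $I$ and summing over plateaus,
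$$\sum_rh^F_rF_r/q^F_r\le\sum_rF_r .$$
The ratio $F_r/q_r^F$ takes a constant value $z_i$ on each bin $B_i$. By Jensen's inequality,
$$\begin{aligned}\sum_i\pi(i\mid F)\log z_i&\le\mathrm{KL}\big(\pi(\cdot\mid F)\|\hat\pi(\cdot\mid F)\big)+\log\sum_i\hat\pi(i\mid F)z_i\\&\le\mathrm{KL}\big(\pi(\cdot\mid F)\|\hat\pi(\cdot\mid F)\big)+\sum_rF_r-1 .\end{aligned}$$
Average over $F$, the calibration set and $U$. Since $\mathbb E\sum_rF_r\le1$, Lemma 3.2 yields
$$\mathbb E\log(1/q_Y)\le\mathbb E\log(1/F_R)+C\lambda n^{-1/3}.$$
Finally, $U$ is independent of the test pair. So (1) and concavity give
$$\mathbb E\log(1/F_R)\le L+C\log(1+L/\log n)+n^{-1/3}. \qquad ∎$$

### A.4 Proof of Theorem 3.4

(a) Given the fitted table and $U$, SortCal commutes in law with renaming, because ties are broken at random. Hence $(q,Y)$ is exchangeable and $\mathrm{CE}=\mathrm{SCE}$. In a random-class problem, $(p(X),Y)$ is exchangeable because the classes are i.i.d. and $Y$ is uniform.

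(b) Condition on the classes, including their supports. The base classifier is now fixed, the $K$ probes are independent, and their laws average to the test law. Theorem 3.3 applies with $n=K$ and $\lambda\le2$. Using $\log(1+x)\le x$ and averaging over the classes gives the bound on the log-loss.

Renaming the classes permutes the probes and leaves the fitted table unchanged. The unconditional law of $(q,Y)$ is therefore exchangeable, and $\mathrm{CE}(q)$ equals the unconditional $\mathrm{SCE}(q)$. By Jensen's inequality, this is at most the expected SCE conditional on the classes, the probes and $U$. That expectation is at most $CK^{-1/3}$. ∎

### A.5 Proof of Theorem 3.5

We construct many query types, each with its own pattern of probability values. An accurate prediction reveals this pattern and so nearly identifies the type. The type determines which of the values belongs to the true label, but the method has seen few of the types.

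We use the fact that, for every function $t$ with values in $[0,1]^K$,
$$\mathrm{CE}(q)\ge\mathbb E\big[t_Y(q)-\langle t(q),q\rangle\big]. \tag{5}$$
All $o(1)$ terms refer to $n\to\infty$ and are uniform in $L_0$.

**Parameters.** Put
$$\mu=\frac{L_0}{2\log K},\qquad\Gamma=\log\Big(1+\frac{\log K}{\log n}\Big).$$
Either $K=n$ and $\Gamma=\log2$, or $K>n$ and $\mu\ge1/4$. In both cases,
$$\mu\ge\tfrac14\min\{1,L_0/\log n\},\qquad\mu\Gamma\ge\tfrac14\log(1+L_0/\log n).$$
It suffices to rule out a method that has $\mathrm{CE}\le\mu/10$ and log-loss at most $L+c_2\mu\Gamma$ on all the problems below, where $c_2$ is a small absolute constant.

For a small absolute constant $c_0\le1$, set
$$\Delta=c_0\Gamma,\qquad\tau=\tfrac13e^{-\Delta/3},\qquad H=\lceil48/\tau\rceil,\qquad s=H\lceil\log n\rceil,\qquad T=Hs .$$
Then $\Delta T\le Cc_0e^\Gamma\log n\le2Cc_0\log K$. Fix $c_0$ so that $\Delta T\le\frac14\log K$. In particular, $s=O(\log K)$.

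There are sets $A_1,\dots,A_{n^2}\subset[T]$, each of size $s$, such that
$$|A_a\cap A_{a'}|\le\tau s/8\qquad(a\ne a'). \tag{6}$$
To see this, cut $[T]$ into $s$ blocks of size $H$, and form each set by picking one uniform element from every block. The size of an intersection is binomial with mean $\lceil\log n\rceil$. By Chernoff's bound, it exceeds $6\lceil\log n\rceil\le\tau s/8$ with probability at most $2^{-6\log n}<n^{-4}$. A union bound over the pairs gives (6).

**The problems.** For each type $a\in[n^2]$, choose disjoint arcs $I_{a,j}$, $j\in A_a$, in the circle $\mathbb R/\mathbb Z$, with lengths $e^{-\Delta j}/s$. Define the probability density
$$g_a=\sum_{j\in A_a}e^{\Delta j}\,\mathbf 1_{I_{a,j}} .$$
A problem is indexed by $D=(D_a)_{a\le n^2}$, where $g_a(D_a)>0$. Let $j_D(a)$ be the index of the arc that contains $D_a$.

A class is given by a uniform point $\theta$ on the circle, and its support example is $\theta$ itself. With probability $1-\mu$, its query is *easy* and equals $(0,\theta)$. With probability $\mu$, the query is *hard* and equals $(a,\theta-D_a)$ for a uniform type $a$. The method is allowed to know everything about this construction except $D$.

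Define an ideal predictor $p^*$ as $e_Y$ on easy queries, and by $p^*_k\propto g_a(\theta_k-x)$ on a hard query $(a,x)$. The points $\theta_k-x$ with $k\ne Y$ are i.i.d. uniform, and $g_a(D_a)\ge1$. Jensen's inequality shows that the expected loss of $p^*$ on each hard type is at most $\log K$.

**Realization by KCal.** Cut the circle into $Q$ equal cells. Embed a support example in cell $i$ as the basis vector $e_i\in\mathbb R^Q$. Embed a hard query $(a,x)$ as the vector $z$ with
$$e^{z_i}=\zeta+\sup_{\theta\in\text{cell }i}g_a(\theta-x),$$
and embed an easy query $(0,x)$ by $e^{z_i}=\zeta+\mathbf 1\{x\in\text{cell }i\}$. The RBF weights $\exp(-\|z-e_i\|^2/2)$ are proportional to $e^{z_i}$.

The true class has weight at least its ideal weight, which is at least one. The expected total excess weight of the other classes is at most $K(\zeta+2sK/Q)$, because $g_a\le K$ has at most $2s$ jumps. Choose $\zeta>0$ and $Q$ so that this is at most $\mu/n$. Then, for every $D$,
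$$L\le\mathbb E\log(1/p^*_Y)+\mu/n\le\mu\log K+\mu/n\le L_0 .$$
The embedding does not depend on $D$.

**Small loss forces $q$ to be close to $p^*$.** From now on, draw $D_a\sim g_a$ independently and average over $D$. Call the test query *fresh* if it is hard and its type does not occur in the calibration data. This has probability at least $\mu(1-1/n)$.

On a fresh query, the conditional law of $Y$ given all the method's inputs and randomness is exactly $p^*$. On hard queries that are not fresh, the method can gain at most $(\mu/n)\log K=o(\mu)$ in total over $p^*$. The assumed bound on its loss therefore implies
$$\mathbb E\big[\log(1/q_Y);\text{easy}\big]\le2c_2\mu\Gamma,\qquad\mathbb E\big[\mathrm{KL}(p^*\|q)\mid\text{fresh}\big]\le2c_2\Gamma. \tag{7}$$

Consider a fresh query $(a,x)$. Call a class $k$ *faithful* if $p_k^*>0$ and $|\log(q_k/p^*_k)|\le\Delta/3$. Since $\Delta\ge c_0\log2$, there is an absolute $c_1>0$ with $e^u-1-u\ge c_1\Delta$ whenever $|u|>\Delta/3$. Hence
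$$\mathrm{KL}(p^*\|q)\ge\sum_{k:p_k^*>0}p^*_k\Big(\frac{q_k}{p_k^*}-1-\log\frac{q_k}{p_k^*}\Big)\ge c_1\Delta\;p^*(\text{unfaithful classes}).$$
For small $c_2$, (7) and Markov's inequality show that the unfaithful classes have $p^*$-mass at most $1/100$, with conditional probability at least $0.9$.

For $j\in A_a$, let $C_j=\{k:\theta_k-x\in I_{a,j}\}$. Apart from the true class, $|C_j|$ is binomial with mean $(K-1)e^{-\Delta j}/s\ge K^{3/4}/(2s)$. Apply Chebyshev's inequality at relative deviation $K^{-1/4}$, and take a union bound over the $s$ values of $j$. With conditional probability $1-o(1)$,
$$p^*(C_j)=\frac{1+o(1)}s,\qquad p^*_k=(1+o(1))\frac{e^{\Delta j}}K\qquad(j\in A_a,\ k\in C_j). \tag{8}$$
Call the query *good* if it is fresh, (8) holds, and the unfaithful mass is at most $1/100$. This event is determined by the method's inputs and output. Its probability is at least $(0.9-o(1))\mu$.

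**The prediction nearly identifies the type.** For any $q$ and $j\in[T]$, define the disjoint sets
$$Q_j=\{k:|\log(Kq_k)-\Delta j|<\Delta/2\},$$
and put
$$O(q)=\{j:q(Q_j)\ge\tau/s\},\qquad\mathcal L(q)=\{a':|A_{a'}\cap O(q)|\ge s/2\}.$$
Clearly $|O(q)|\le s/\tau$. Let $l=|\mathcal L(q)|$, and let $d_j$ count the types $a'\in\mathcal L(q)$ with $j\in A_{a'}$. By Cauchy–Schwarz and (6),
$$\frac{l^2s^2}4\le\Big(\sum_{j\in O(q)}d_j\Big)^2\le\frac s\tau\sum_jd_j^2\le\frac s\tau\Big(ls+\frac{l^2\tau s}8\Big).$$
Thus $|\mathcal L(q)|\le8/\tau$ for every $q$.

On a good query, (8) puts every faithful class of $C_j$ in $Q_j$. For at least $s/2$ indices $j\in A_a$, faithful classes carry at least half of $p^*(C_j)$. For these indices, $q(Q_j)\ge e^{-\Delta/3}/(3s)=\tau/s$. Hence the true type $a$ belongs to $\mathcal L(q)$.

**A failed calibration test.** Call $j$ *light* if $q(Q_j)\le10/s$. For the problem $D$, let $t(q)$ be the indicator of the union of the sets $Q_{j_D(a')}$ over those $a'\in\mathcal L(q)$ for which $j_D(a')$ is light. For every $q$,
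$$\langle t(q),q\rangle\le\frac{80}{\tau s}\le\frac2{\log n}. \tag{9}$$

On a good query, $Y\in C_j$ implies $j=j_D(a)$. So $t_Y=1$ whenever $Y$ is faithful and lies in some $C_j$ with $j$ light. Fewer than $s/10$ indices are not light. Since $Y$ has conditional law $p^*$, (8) shows that $t_Y=1$ with conditional probability at least $0.89-o(1)$. Therefore $\mathbb E\,t_Y\ge\mu/2$.

It remains to bound $\mathbb E\langle t,q\rangle$. If $K>n$, then $\mu\ge1/4$, and (9) gives $o(\mu)$.

If $K=n$, hard queries contribute $o(\mu)$ by (9). On easy queries we use $\langle t,q\rangle\le\log(1/q_Y)$. When $t_Y=0$, this holds because the left side is at most $1-q_Y$. When $t_Y=1$, it holds because $q_Y\le10/s\le1/e$. By (7), easy queries contribute at most $2c_2\mu$.

By (5), the average of $\mathrm{CE}(q)$ over $D$ is at least $(1/2-2c_2-o(1))\mu>\mu/10$. This is the required contradiction. ∎

### A.6 Proof of Corollary 3.6

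In the stated range, $(1+L_0/\log n)n^{-1/3}=o(\min\{1,L_0/\log n\})$ uniformly in $L_0$. By Theorem 3.4(a), SortCal meets the calibration requirement and adds $O(\log(1+L_0/\log n))$ to the log-loss. Theorem 3.5, applied with episodes, gives the matching lower bound. ∎

### A.7 Proof of Proposition 3.7

There are sets $A_1,\dots,A_{K^2}\subset[K]$ of size 128 such that every $O\subset[K]$ with $|O|\le\sqrt K$ satisfies
$$\#\{a:|A_a\cap O|\ge64\}\le|O|/8. \tag{10}$$
Indeed, choose the sets independently and uniformly. Each meets a given such $O$ in at least 64 points with probability at most $2^{128}K^{-32}$. A violation of (10) involves some $l\ge1$ indices and a set $O$ with $|O|<8l$. Its probability is at most $\sum_{l\ge1}(K^8\cdot K^2\cdot2^{128}K^{-32})^l$, which is less than one for large $K$.

Let the input $a$ be uniform on $[K^2]$, and let its label be a fixed $y_a\in A_a$. The base classifier is uniform on $A_a$, so its log-loss is $\log128$.

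Given $q$, let $v_a$ be the 64th largest value of $q$ on $A_a$. Call $a$ *active* if $v_a\ge K^{-1/2}$. Applying (10) to $O=\{k:q_k\ge\max(u,K^{-1/2})\}$ gives
$$\#\{a\text{ active}:v_a\ge u\}\le\tfrac18\,\#\{k:q_k\ge u\}\qquad(u>0).$$
Integrating over $u$ yields $\sum_{a\text{ active}}v_a\le1/8$. Let $t(q)$ be the indicator of $\{y_a:a\text{ active},\ q_{y_a}\le v_a\}$. Then $\langle t(q),q\rangle\le1/8$.

Now draw the labels $y_a$ independently and uniformly from the sets $A_a$. With probability at least $1-1/K$, the test input $a$ does not occur in the calibration set. On this event, $y_a$ is uniform on $A_a$ given $a$ and $q$, so $q_{y_a}\le v_a$ with conditional probability at least $1/2$.

If the test input is unseen and active with probability at least $0.49$, then (5) gives an average calibration error of at least $0.245-0.125>1/10$. Otherwise it is unseen and inactive with probability at least $1/2$. In that case $q_Y<K^{-1/2}$ with probability at least $1/4$, and the average log-loss is at least $(\log K)/8$. In either case, some fixed choice of the labels attains the bound. ∎
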